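\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPS}{\textsc{OPS}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Strong Privacy from Weak Privacy:\\ Posterior Sampling and Amplification without the Exponential Cost}
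\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider estimators that are differentially private with a large privacy loss $L$, such as a posterior sample from a model with bounded log-likelihood, and ask how much more data it takes to make them strongly private. Subsampling and shuffling multiply the sample size by about $e^L$. We show that, up to logarithmic factors, a factor of $L/\epsilon$ suffices for $\epsilon$-differential privacy and a factor of $\sqrt L/\epsilon$ suffices for $(\epsilon,\delta)$-differential privacy. This holds for every estimator and every data distribution, in any dimension, when error is measured in Euclidean, $\ell_1$, total variation, Hellinger or any other metric of negative type. Neither exponent of $L$ can be improved. For posterior sampling we show that the usual remedy, tempering, can lose all accuracy. Separately, we construct for well-specified models a single $\epsilon$-private release that competes, on all functionals at once, with the Bayes estimator on a $1/K$ fraction of the data, for any $K>2+4B/\epsilon$. Here $B$ bounds the log-likelihood.
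\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Bayesian learning is randomized, and its randomness gives some privacy. \citet{wfs15} showed that if the log-likelihood is bounded by $B$ in absolute value, then one draw from the posterior is $4B$-differentially private, whatever the prior. The difficulty is that $B$ is often large. It typically grows with the dimension of a record or with the radius of the parameter space, and a privacy loss of several hundred protects nobody.

To reach a chosen $\epsilon$, their One-Posterior-Sample (\OPS) mechanism raises the posterior to the power $\epsilon/4B$. Under Bernstein--von Mises conditions they found that this costs a factor $1+4B/\epsilon$ in asymptotic efficiency. They left nonparametric and agnostic problems to future work. This linear cost is remarkable, because the general-purpose way to lower a privacy loss from $L$ to $\epsilon$ is to subsample, which costs a factor $(e^L-1)/(e^\epsilon-1)$. Is the linear cost an accident of asymptotic normality, or is it what a weak privacy guarantee is really worth?

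In this paper we show that it is a general law of estimation, which needs neither regularity nor a Bayesian model. In particular:
\begin{itemize}
\item Any $L$-differentially private estimator on $n$ records can be turned into an $\epsilon$-differentially private estimator on $O\big(n\frac L\epsilon\log^3\frac{2nL}{\epsilon}\big)$ records, whose error is at most five times as large (Theorem~\ref{thm:amp-pure}). The error may be measured in any separable metric of negative type. Nothing is assumed about the record space, the data distribution or the dimension.
\item If the goal is $\mu$-Gaussian differential privacy, and hence $(\epsilon,\delta)$-differential privacy, then $O\big(n\frac{\sqrt L}{\mu}\log^{5/2}\frac{2nL}{\mu}\big)$ records suffice (Theorem~\ref{thm:amp-gauss}). Both bounds are optimal up to the logarithms, for every $n$ (Proposition~\ref{prop:lower}).
\item These results apply to posterior sampling in nonparametric and misspecified models. Tempering has no such guarantee (Proposition~\ref{prop:temper}). In well-specified models on a finite record space, a different construction removes the logarithms and serves every functional with one release (Theorem~\ref{thm:universal}).
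\end{itemize}

The idea behind the first two results is to use the weakly private algorithm as a \emph{denoiser}. Its output distribution defines a convex penalty that changes little between neighboring datasets. After a noisy release, we use this penalty to reconstruct the estimate from the release. The reconstruction is almost as accurate as the estimate was, but it depends less on the data. It can therefore be released again with less noise, and we repeat.

A comparison with earlier work needs the precise statements, so it appears in Section~\ref{sec:related}.

\section{Notations and Preliminary}

Records lie in a measurable space $\cX$. A \emph{block} is an element $s\in\cX^n$. A dataset $x=(s_1,\dots,s_K)$ consists of $K$ blocks, hence of $N=Kn$ records, and we call $K$ the \emph{overhead}. Two datasets are \emph{neighbors} if they differ in one record. We write $\|\cdot\|$ for the Euclidean or Hilbert norm and $\Phi$ for the standard normal distribution function. Throughout, $L\ge1$ and $0<\epsilon,\mu\le1$.

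A metric space $(\cY,d)$ has \emph{negative type} if $(\cY,\sqrt d)$ embeds isometrically in a Hilbert space. Examples are Hilbert spaces, $L_p$ for $1\le p\le2$, the total variation and Hellinger distances, the Hamming distance and the $0$--$1$ metric. By a theorem of \citet{sch38}, for such a space and any $\lambda>0$ there is a map $\varphi$ into the unit sphere of a Hilbert space with $\ip{\varphi(y)}{\varphi(y')}=e^{-\lambda d(y,y')}$.

\subsection{Differential privacy}

\begin{definition}
An algorithm $\cM$ is $(\epsilon,\delta)$-differentially private (DP) if for all neighbors $x,x'$ and all events $E$,
\[
\P(\cM(x)\in E)\le e^\epsilon\,\P(\cM(x')\in E)+\delta .
\]
When $\delta=0$ we say $\epsilon$-DP, and $L$-DP is defined in the same way. The algorithm is $\mu$-Gaussian differentially private ($\mu$-GDP) if instead $\P(\cM(x)\in E)\le\Phi\big(\Phi^{-1}(\P(\cM(x')\in E))+\mu\big)$.
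\end{definition}

We use the following standard facts \citep{mt07,drs22}.
\begin{itemize}
\item Both notions are preserved by postprocessing. For datasets that differ in $k$ records, $\epsilon$-DP and $\mu$-GDP hold with $k\epsilon$ and $k\mu$.
\item If $|H_x(w)-H_{x'}(w)|\le h$ for all $w$ and all neighbors, then sampling from the density proportional to $e^{-H_x}$ is $2h$-DP.
\item If $\|f(x)-f(x')\|\le\Delta$ for all neighbors, then $f(x)+\mathcal N(0,\sigma^2\Id)$ is $(\Delta/\sigma)$-GDP.
\item Under adaptive composition the parameters $\epsilon$ add, and so do the squares $\mu^2$.
\item $\mu$-GDP implies $\big(\mu^2/2+\mu\sqrt{2\log(1/\delta)},\,\delta\big)$-DP for every $\delta\in(0,1)$.
\end{itemize}

\subsection{The denoiser of a private algorithm}\label{sec:denoiser}

Let $\cA$ be an $L$-DP algorithm that maps a block to the unit ball of $\R^D$. For any list of blocks $x=(s_1,\dots,s_k)$, define
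\[
c(x)=\frac1k\sum_{b=1}^k\E\,\cA(s_b),\qquad
\Lambda_x(u)=\frac1k\sum_{b=1}^k\log\E\,e^{\ip{u}{\cA(s_b)}},\qquad
\Lambda_x^*(y)=\sup_u\big\{\ip uy-\Lambda_x(u)\big\}.
\]
The expectations are over the coins of $\cA$. The function $\Lambda_x^*$ is closed, convex and nonnegative. It vanishes at $c(x)=\nabla\Lambda_x(0)$ and is infinite outside the unit ball. For $\tau>0$ the \emph{denoiser} is
\[
T_{x,\tau}(w)=\argmin_y\Big\{\Lambda_x^*(y)+\frac\tau2\|y-w\|^2\Big\}.
\]

Fix an arbitrary public block $s_0$. Our two algorithms use the privacy of $\cA$ only through the following inequalities, which hold at every $u$:
\begin{equation}\label{eq:lip}
|\Lambda_x-\Lambda_{x'}|\le L/k\quad\text{for neighbors }x,x',
\qquad\qquad
|\Lambda_x-\Lambda_{s_0}|\le nL\quad\text{for all }x .
\end{equation}
Both follow because changing one record changes the expectation of a positive function of $\cA(s)$ by a factor of at most $e^L$. A uniform bound on the difference of two functions passes to their conjugates. So all the $\Lambda_x^*$ are finite on the same set, and they satisfy \eqref{eq:lip} there.

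\begin{lemma}[Properties of the denoiser]\label{lem:denoiser}\leavevmode
\begin{enumerate}
\item[(a)] $T_{x,\tau}$ is smooth. Its Jacobian is symmetric, has eigenvalues in $[0,\tau/(1+\tau)]$, and has trace at most $\tau$.
\item[(b)] If $|\Lambda_x-\Lambda_{x'}|\le h$ everywhere, then $\|T_{x,\tau}(w)-T_{x',\tau}(w)\|^2\le2h/\tau$ for all $w$.
\item[(c)] $\|T_{x,\tau}(w)-w\|\le\|c(x)-w\|$ for all $w$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $u=\tau(w-y)$. Then $y=T_{x,\tau}(w)$ if and only if $u\in\partial\Lambda_x^*(y)$, that is, $y=\nabla\Lambda_x(u)$. Hence $w=u/\tau+\nabla\Lambda_x(u)$. The right side is the gradient of a smooth strongly convex function of $u$, so it is a diffeomorphism of $\R^D$. With $\Sigma=\nabla^2\Lambda_x(u)$, the Jacobian of $T_{x,\tau}$ is $\tau\Sigma(\Id+\tau\Sigma)^{-1}$.

The matrix $\Sigma$ is an average of covariance matrices of distributions on the unit ball, namely the exponential tilts of the laws of $\cA(s_b)$. Its eigenvalues $\sigma_i$ are therefore nonnegative and sum to at most $1$. The claim follows from $\tau\sigma_i/(1+\tau\sigma_i)\le\min\{\tau\sigma_i,\ \tau/(1+\tau)\}$.

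(b) Let $F,F'$ be the two objectives and $y,y'$ their minimizers. By strong convexity, both $F(y')-F(y)$ and $F'(y)-F'(y')$ are at least $\frac\tau2\|y-y'\|^2$. Their sum is at most $2h$.

(c) Compare the objective at its minimizer with its value at $c(x)$.
\end{proof}

The trace bound in (a) does not involve $D$, and this is why our results are dimension-free. We will also use the following observation. If a smooth map $T$ has symmetric Jacobians with eigenvalues in $[0,\alpha]$, then
\begin{equation}\label{eq:coco}
\|T(w)-T(w')\|^2\le\alpha\,\ip{T(w)-T(w')}{w-w'} .
\end{equation}
Indeed $T(w)-T(w')=Q(w-w')$, where $Q$ is the average Jacobian along the segment, and $Q^2\preceq\alpha Q$.

\section{Amplification and pure differential privacy}

In this section we first show how to release the average $c(x)$ on an arbitrary dataset. We then reduce general estimation problems to this one.

\subsection{Releasing the Average of a Private Algorithm}

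Algorithm~\ref{alg:pure} runs the exponential mechanism $J$ times. Each released point is added to the objective as a quadratic anchor, and the weight of the anchors doubles in every round. At the end the anchors are so heavy that the data can be replaced by the public block $s_0$.

\begin{algorithm}[t]
\caption{Amplification by anchored sampling}\label{alg:pure}
\begin{algorithmic}
\REQUIRE Data $x$ of $K$ blocks, an $L$-DP algorithm $\cA$ into the unit ball of $\R^D$, privacy loss $\epsilon$, and an integer $J\ge\log_2(2NL)$.
\STATE Set $\beta=\epsilon K/(2LJ)$, $F_0=\Lambda_x^*$, $t_j=2^{j-1}$ and $\tau_j=t_1+\dots+t_j=2^j-1$.
\FOR{$j=1:J$}
\STATE 1. Let $H_j(w)=\min_y\big\{F_{j-1}(y)+\frac{t_j}2\|y-w\|^2\big\}$.
\STATE 2. Sample $w_j\in\R^D$ from the density proportional to $e^{-\beta H_j}$.
\STATE 3. Set $F_j(y)=F_{j-1}(y)+\frac{t_j}2\|y-w_j\|^2$ and $\bar w_j=\tau_j^{-1}\sum_{i\le j}t_iw_i$.
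\ENDFOR
\STATE \textbf{Output:} $\hat c=T_{s_0,\tau_J}(\bar w_J)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:core-pure}
Algorithm~\ref{alg:pure} is $\epsilon$-DP, and on every dataset $x$,
\[
\E\|\hat c-c(x)\|^2\le\frac{8J^3L}{\epsilon K}.
\]
\end{theorem}
\begin{proof}
Since $F_{j-1}$ is nonnegative and is infinite outside the unit ball, $H_j(w)\ge\frac{t_j}2(\|w\|-1)_+^2$. So the densities are well defined and have Gaussian tails.

\emph{Privacy.} Given $w_1,\dots,w_{j-1}$, the function $H_j$ depends on the data only through $\Lambda_x^*$. By \eqref{eq:lip} it changes by at most $L/K$ between neighbors. Each round is therefore $2\beta L/K=\epsilon/J$ differentially private. The output is a function of $w_1,\dots,w_J$ alone.

\emph{Accuracy.} Let $a_0=c(x)$, which minimizes $F_0$. For $j\ge1$, the function $F_j$ equals $\Lambda_x^*+\frac{\tau_j}2\|\cdot-\bar w_j\|^2$ up to a constant, so its minimizer is $a_j=T_{x,\tau_j}(\bar w_j)$. We claim that
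\begin{equation}\label{eq:step}
\E\|a_j-a_{j-1}\|^2\le1/\beta .
\end{equation}

Condition on $w_1,\dots,w_{j-1}$, and write $a(w)$ for the value of $a_j$ when $w_j=w$. The Jacobian of $a$ is $t_j/\tau_j$ times a Jacobian of $T_{x,\tau_j}$. By Lemma~\ref{lem:denoiser}(a), its trace is at most $t_j$, and its eigenvalues lie between $0$ and $t_j/(1+\tau_j)=1/2$. Also $a(a_{j-1})=a_{j-1}$, because for $w=a_{j-1}$ this point minimizes both terms in the definition of $H_j(w)$.

Put $v=w-a_{j-1}$ and $g=a(w)-a_{j-1}$. By \eqref{eq:coco}, $\ip gv\ge2\|g\|^2$. The function $H_j$ is a Moreau envelope, so $\nabla H_j(w)=t_j(w-a(w))=t_j(v-g)$. Therefore
\[
\ip{g}{\nabla H_j}\ge t_j\|g\|^2 .
\]
The field $g$ is bounded and has bounded derivatives, so we may integrate by parts against $e^{-\beta H_j}$:
\[
\beta t_j\,\E\|g\|^2\le\beta\,\E\ip{g}{\nabla H_j}=\E\operatorname{div}g\le t_j .
\]
This proves \eqref{eq:step}.

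Finally, $\tau_J\ge NL$. By Lemma~\ref{lem:denoiser}(b) and \eqref{eq:lip},
\[
\|\hat c-a_J\|^2\le2nL/\tau_J\le2/K\le1/\beta .
\]
Minkowski's inequality gives $\E\|\hat c-c(x)\|^2\le(J+1)^2/\beta\le4J^2/\beta$, which is the stated bound.
\end{proof}

\subsection{General Estimators and Near-Optimality}

Let $(\cY,d)$ be a separable metric space of negative type. It need not be bounded. Let $P$ be a distribution on $\cX$ and let $y^*\in\cY$. We say that an algorithm \emph{estimates $y^*$ within $r$ under $P$} if, on i.i.d.\ records from $P$, its output is within distance $r$ of $y^*$ with probability at least $9/10$.

\begin{theorem}[Linear amplification]\label{thm:amp-pure}
Let $\cA:\cX^n\to\cY$ be $L$-DP and let $r>0$. There is an $\epsilon$-DP algorithm $\cM:\cX^{Kn}\to\cY$ with
\[
K=O\Big(\frac L\epsilon\log^3\frac{2nL}{\epsilon}\Big)
\]
such that, for every $P$ and $y^*$, if $\cA$ estimates $y^*$ within $r$ under $P$, then $\cM$ estimates $y^*$ within $5r$ under $P$. The implied constant is absolute.
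\end{theorem}
\begin{proof}
Take $\varphi$ with $\ip{\varphi(y)}{\varphi(y')}=e^{-d(y,y')/2r}$. It is continuous, so its range lies in a separable Hilbert space. By dominated convergence there is an orthogonal projection $\Pi$ of finite rank with $\E\|(\Id-\Pi)\varphi(\cA(s_0))\|\le e^{-nL}/100$. Since $\cA$ is $L$-DP, it follows that $\E\|(\Id-\Pi)\varphi(\cA(s))\|\le1/100$ for every block $s$.

The algorithm $\Pi\varphi(\cA(\cdot))$ is $L$-DP and takes values in a finite-dimensional unit ball. Apply Algorithm~\ref{alg:pure} to it, with $J=\lceil C\log(2nL/\epsilon)\rceil$ and $K=\lceil8\cdot10^4J^3L/\epsilon\rceil$. If $C$ is a large enough absolute constant, then $J\ge\log_2(2NL)$ as required.

Let $c_P=\E\varphi(\cA(S))$, where $S\sim P^n$, and let $X\sim P^N$. Then $\hat c-c_P$ is the sum of three terms, each of root mean square norm at most $1/100$:
\begin{itemize}
\item $\hat c-c(X)$, by Theorem~\ref{thm:core-pure};
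\item $c(X)-\Pi c_P$, because $c(X)$ is an average of $K\ge10^4$ i.i.d.\ vectors in the unit ball with mean $\Pi c_P$;
\item $\Pi c_P-c_P$, by the choice of $\Pi$.
\end{itemize}
By Markov's inequality, $\|\hat c-c_P\|\le1/8$ with probability at least $1-64(0.03)^2>9/10$.

Let $\cM$ output the first point $y$ of a fixed dense sequence in $\cY$ for which $\ip{\hat c}{\varphi(y)}$ is within $0.05$ of its supremum over $\cY$. This is postprocessing. Suppose that $\cA$ estimates $y^*$ within $r$ and that $\|\hat c-c_P\|\le1/8$. Then
\[
\ip{\hat c}{\varphi(y^*)}\ge0.9\,e^{-1/2}-1/8>0.42 .
\]
On the other hand, any $y$ with $d(y,y^*)>5r$ is farther than $4r$ from $\cA(S)$ with probability at least $9/10$, so
\[
\ip{\hat c}{\varphi(y)}\le e^{-2}+0.1+1/8<0.37 .
\]
No such $y$ can be output.
\end{proof}

How far can the overhead be reduced? A packing argument shows that only the logarithms are in question. We include the bound for Gaussian privacy, which Section~\ref{sec:gauss} will match.

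\begin{proposition}\label{prop:lower}
For every $n\ge1$ and $L\ge6$ there is a family $\{P_\theta\}$ in which an $L$-DP algorithm on $n$ records identifies $\theta$ with probability at least $9/10$, for every $\theta$. Doing so with $Kn$ records requires $K=\Omega(L/\epsilon)$ under $\epsilon$-DP, and $K=\Omega(\sqrt L/\mu)$ under $\mu$-GDP.
\end{proposition}
\begin{proof}
Let $k=\lfloor e^L/20\rfloor\ge20$. For $\theta\in\{1,\dots,k\}$, let $P_\theta$ put mass $\min\{1,3/n\}$ on $\theta$ and the rest on $0$. Take the first nonzero record, or $1$ if there is none, and apply $k$-ary randomized response with parameter $L$. This is $L$-DP and errs with probability at most $e^{-3}+ke^{-L}<1/10$.

Now let $\cM$ succeed with $Kn$ records. Some $\theta$ is output with probability at most $1/k$ on the all-zero dataset. Under this $P_\theta$, with probability at least $9/10$ at most $30K$ records are nonzero. So $\cM$ outputs $\theta$ with probability at least $0.8$ on some dataset within distance $30K$ of the all-zero one. Under $\epsilon$-DP this forces $30K\epsilon\ge\log(0.8k)$. Under $\mu$-GDP it forces $30K\mu\ge\Phi^{-1}(1-1/k)=\Omega(\sqrt L)$.
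\end{proof}

Identification is estimation in the $0$--$1$ metric with $r<1/5$, so this is an instance of the setting of Theorem~\ref{thm:amp-pure}. We add two remarks.
\begin{enumerate}
\item In a Hilbert space the factor $5$ can be brought close to $1$. Suppose that $\cA$ has root mean square error at most $r$. Theorem~\ref{thm:amp-pure} gives a ball of radius $5\sqrt{10}\,r$ that contains the target with probability $9/10$. On that event, projecting the output of $\cA$ onto the ball cannot increase its error. Running Algorithm~\ref{alg:pure} on the projected algorithm with fresh data then gives conditional root mean square error at most $(1+\eta)r$. The overhead grows by a factor $\tilde O(\eta^{-2})$.
\item Some restriction to estimation is necessary. Consider the task of producing one draw from an unknown distribution on $k$ letters, to a small constant error in total variation. Randomized response does this with $n=1$ and $L=\log k+O(1)$. At $\epsilon=1$ it takes $\Omega(k)$ records \citep{rsss21}. For sampling, the exponential cost is real.
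\end{enumerate}

\section{Gaussian noise and $(\epsilon,\delta)$-differential privacy}\label{sec:gauss}

Can we pay less if we accept $\delta>0$? By Lemma~\ref{lem:denoiser}(b), the sensitivity of a denoiser grows only like $\sqrt L$. If we split the blocks into $G$ groups and average their denoisers, the sensitivity is divided by $G$. So about $\sqrt L$ groups allow the noise to shrink from one round to the next. This is Algorithm~\ref{alg:gauss}.

\subsection{The Square-Root Law}

\begin{algorithm}[t]
\caption{Amplification by repeated denoising}\label{alg:gauss}
\begin{algorithmic}
\REQUIRE Data $x$ of $K=Gm$ blocks, an $L$-DP algorithm $\cA$ into the unit ball of $\R^D$, and an integer $J\ge\log_2(2NL)$.
\STATE Split the blocks uniformly at random into groups $x^1,\dots,x^G$ of $m$ blocks each.
\STATE Set $z_1=c(x)$ and $t_j=2^{j-1}$.
\FOR{$j=1:J$}
\STATE 1. Release $w_j=z_j+\xi_j$, where $\xi_j\sim\mathcal N\big(0,(mt_j)^{-1}\Id\big)$.
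\STATE 2. Set $z_{j+1}=\frac1G\sum_{i=1}^GT_{x^i,t_j}(w_j)$.
\ENDFOR
\STATE \textbf{Output:} $\hat c=T_{s_0,t_J}(w_J)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:core-gauss}
If $G\ge2\sqrt{LJ}/\mu$, then Algorithm~\ref{alg:gauss} is $\mu$-GDP, and on every dataset $x$,
\[
\E\|\hat c-c(x)\|^2\le\frac{9J^2}{m}=\frac{9J^2G}{K}.
\]
\end{theorem}
\begin{proof}
\emph{Privacy.} The partition does not depend on the data, so we treat it as public. The sensitivity of $z_1$ is at most $2/K$. The squared GDP parameter of the first release is thus at most $4m/K^2\le4L/G^2$.

Given $w_j$, changing one record changes one term of $z_{j+1}$. By \eqref{eq:lip} and Lemma~\ref{lem:denoiser}(b), the squared sensitivity of $z_{j+1}$ is at most $2L/(mt_jG^2)$. The variance of $\xi_{j+1}$ is $1/(2mt_j)$ per coordinate, so the squared GDP parameter is again at most $4L/G^2$. The $J$ releases compose to $4LJ/G^2\le\mu^2$, and $\hat c$ is a function of $w_J$.

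\emph{Accuracy.} Write $c=c(x)$ and $\bar T_j=\frac1G\sum_iT_{x^i,t_j}$. By Lemma~\ref{lem:denoiser}(a), the Jacobians of $\bar T_j$ are symmetric, with eigenvalues in $[0,1]$ and trace at most $t_j$. In particular $\bar T_j$ is $1$-Lipschitz, so
\begin{equation}\label{eq:rec}
\|z_{j+1}-c\|\le\|\bar T_j(z_j+\xi_j)-\bar T_j(z_j)\|+\|z_j-c\|+\|\bar T_j(c)-c\| .
\end{equation}

For the first term, condition on the partition and on $z_j$. By \eqref{eq:coco} and Gaussian integration by parts,
\[
\E\|\bar T_j(z_j+\xi_j)-\bar T_j(z_j)\|^2
\le\E\ip{\xi_j}{\bar T_j(z_j+\xi_j)}
=\frac{\E\operatorname{div}\bar T_j(z_j+\xi_j)}{mt_j}\le\frac1m .
\]

For the last term, Lemma~\ref{lem:denoiser}(c) gives $\|\bar T_j(c)-c\|\le\frac1G\sum_i\|c(x^i)-c\|$. Each $c(x^i)$ is the mean of $m$ vectors drawn without replacement from $K$ vectors in the unit ball whose mean is $c$. Hence $\E\|c(x^i)-c\|^2\le1/m$.

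Taking $L_2$ norms in \eqref{eq:rec} and summing over $j$, we get $(\E\|z_{J+1}-c\|^2)^{1/2}\le2J/\sqrt m$.

Finally, $t_J\ge NL$ and $G\ge2$. By Lemma~\ref{lem:denoiser}(b) and \eqref{eq:lip}, every group satisfies
\[
\|\hat c-T_{x^i,t_J}(w_J)\|^2\le2nL/t_J\le2/K\le1/m .
\]
So $\|\hat c-z_{J+1}\|\le1/\sqrt m$, and the mean square error is at most $(2J+1)^2/m\le9J^2/m$.
\end{proof}

\begin{theorem}[Square-root amplification]\label{thm:amp-gauss}
The conclusion of Theorem~\ref{thm:amp-pure} holds for a $\mu$-GDP algorithm $\cM$ with
\[
K=O\Big(\frac{\sqrt L}{\mu}\log^{5/2}\frac{2nL}{\mu}\Big).
\]
In particular, for $\delta\le1/2$ it holds for an $(\epsilon,\delta)$-DP algorithm, with $\mu=\epsilon/(3\sqrt{\log(1/\delta)})$ in this bound.
\end{theorem}
\begin{proof}
Take $J=\lceil C\log(2nL/\mu)\rceil$, $G=\lceil2\sqrt{LJ}/\mu\rceil$ and $m=9\cdot10^4J^2$. If $C$ is a large enough absolute constant, then $J\ge\log_2(2NL)$. We have $K\ge10^4$, and Theorem~\ref{thm:core-gauss} gives mean square error at most $10^{-4}$. Apart from privacy, these are the only properties of Algorithm~\ref{alg:pure} that the proof of Theorem~\ref{thm:amp-pure} used.
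\end{proof}

Proposition~\ref{prop:lower} shows that this is optimal under Gaussian privacy, up to the logarithm. The exponent $1/2$ cannot be lowered under $(\epsilon,\delta)$-DP either. Estimating the mean of a distribution on $\{\pm1\}^p$ to a small constant error per coordinate, on average, takes $\tilde\Omega(\sqrt p)$ records when $\epsilon=1$ and $\delta=o(1/N)$ \citep{buv14}. Randomized response does it with $n=O(1)$ and $L=O(p)$.

\subsection{Discussions and caveats}

\paragraph{The logarithms.} They come from the number of rounds $J$, and we do not know whether they are necessary. Because of them, subsampling remains better when $L$ is below a multiple of $\log\log n$. We have not optimized the numerical constants.

\paragraph{Computation.} Evaluating a denoiser is a smooth strongly convex problem in the dual variable $u$. Each density in Algorithm~\ref{alg:pure} is log-concave with condition number at most $2$. Both algorithms, however, need the means of exponential tilts of the law of $\cA(s)$. For posterior sampling these are posterior means under a tilted prior. They need not be obtainable from a few runs of $\cA$, and we do not claim a polynomial-time black-box reduction.

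\paragraph{The assumptions.} The starting guarantee must be pure, since \eqref{eq:lip} can fail for an $(L,\delta)$-DP algorithm. The radius $r$ must be known. General metrics, such as $\ell_\infty$, are not covered.

\section{Posterior sampling revisited}

Consider now a model $p(\cdot|\theta)$ with a prior $\pi$, and assume that $|\log p(\cdot|\theta)|\le B$ for all $\theta$, where $B>0$. The parameter space is arbitrary.

\subsection{Nonparametric and Misspecified Models}

\begin{corollary}\label{cor:posterior}
Let $f$ map the parameter space to $\cY$, let $r>0$, and let $\theta'$ be a draw from the untempered posterior given $n$ records. Put $L=\max\{1,4B\}$. There are an $\epsilon$-DP and a $\mu$-GDP algorithm, with the overheads of Theorems~\ref{thm:amp-pure} and~\ref{thm:amp-gauss}, each of which has the following properties.
\begin{enumerate}
\item[(a)] For any $P$, inside the model or not, if $f(\theta')$ estimates $y^*$ within $r$ under $P$, then the algorithm estimates $y^*$ within $5r$.
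\item[(b)] Let $\theta\sim\pi$ generate the data. If some estimator on $n$ records is within $r/2$ of $f(\theta)$ with probability $1-\eta$, then the algorithm is within $5r$ of $f(\theta)$ with probability at least $0.9-20\eta$.
\end{enumerate}
\end{corollary}
\begin{proof}
The draw $\theta'$ is $4B$-DP \citep{wfs15}, which gives (a). In (b), the pairs $(\theta,S)$ and $(\theta',S)$ have the same law, where $S$ is the block of $n$ records. So $d(f(\theta),f(\theta'))\le r$ with probability at least $1-2\eta$. By Markov's inequality, the hypothesis of (a) holds with $y^*=f(\theta)$ for all $\theta$ outside a set of prior mass $20\eta$.
\end{proof}

One might hope that tempering already achieves this. It does not, because it penalizes hypotheses that carry many nuisance parameters.

\begin{proposition}\label{prop:temper}
Fix $\epsilon$. There are models with $B=1$, indexed by $N$, and a binary functional $\sigma$ of the parameter, with the following properties when the data come from the model. The untempered posterior draw given $n$ records has the correct $\sigma$ with probability at least $1-2e^{-n/200}$. The \OPS{} draw given $N$ records has the correct $\sigma$ with probability tending to $1/2$ as $N\to\infty$.
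\end{proposition}
\begin{proof}
Let $\theta=(\sigma,h)$ be uniform on $\{\pm1\}\times\{\pm1\}^{N^3}$. A record is a triple $(u,v,e)\in[N^3]\times\{\pm1\}^2$. Its density with respect to the uniform distribution is
\[
\Big(1+\frac{\sigma e}{10}\Big)\Big(1+\mathbf 1\{\sigma=1\}\frac{h_uv}{2}\Big)\in[0.45,\,1.65].
\]
By Hoeffding's inequality, the sign of $\sum_{i\le n}e_i$ differs from $\sigma$ with probability at most $\exp(-n/200)$. As in Corollary~\ref{cor:posterior}(b), a posterior draw errs at most twice as often.

\OPS{} uses the power $\rho=\epsilon/4<1/2$, which leaves the uniform prior unchanged. With probability at least $1-1/N$ the $u_i$ are distinct. In that case the tempered log-odds of $\sigma=1$ equal
\[
\rho\log\frac{11}{9}\sum_{i=1}^Ne_i+N\log\frac{(3/2)^\rho+(1/2)^\rho}{2}
\le\rho N\Big(\bar e\,\log\frac{11}9+\log\frac{2+\sqrt3}{4}\Big),
\]
where $\bar e$ is the mean of the $e_i$, and we used the monotonicity of power means. Since $\bar e\to\pm0.1$ in probability, the bracket is below $0.021-0.069<0$ with probability tending to one. So \OPS{} outputs $\sigma=-1$ with probability tending to one, whatever the truth.
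\end{proof}

\subsection{One Release for All Functionals}

Corollary~\ref{cor:posterior} builds a mechanism for one functional. A posterior sample has the advantage that it can be released before anyone decides what to estimate. We now recover this advantage, without logarithms, when the data come from the model. The mechanism is again a tempered posterior sample, but in a larger model and under a fitted prior.

We take $\cX$ finite. Its size plays no role, and any finite quantization of a general model has the same $B$. Write $X=(S_1,\dots,S_K)$ for the data and $P$ for its marginal law. Let $\mmse(U|V)=\E\|U-\E[U|V]\|^2$, and let $\mathrm H$ and $I$ denote entropy and mutual information.

\begin{theorem}\label{thm:universal}
Let $\kappa=2+4B/\epsilon$ and $K>\kappa$. For every prior and every block size $n$, there is an $\epsilon$-DP release $Y$ such that
\[
\mmse(U|Y)\le\frac{K}{K-\kappa}\,\mmse(U|S_1)
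\qquad\text{and}\qquad
\mathrm H(U|Y)\le\frac{K}{K-\kappa}\,\mathrm H(U|S_1).
\]
The first bound holds simultaneously for all square-integrable $U=f(\theta)$ with values in a separable Hilbert space. The second holds simultaneously for all finite-valued $U=f(\theta)$.
\end{theorem}
\begin{proof}
\emph{The mechanism.} Let $\rho=1/\kappa$. For a list $q=(q_1,\dots,q_K)$ of distributions on $\cX^n$, put $W_q(x)=\prod_bq_b(s_b)^\rho$. The convex hull of these functions is a compact subset of a finite-dimensional space. Let $Z=\sum_y\nu_yW_{q^y}$ maximize $\E_P\log Z$ over it. Here the sum is finite, and the $\nu_y>0$ sum to one. Since $P$ has full support, $Z>0$ everywhere. Release $Y=y$ with probability
\[
M(y|x)=\nu_yW_{q^y}(x)/Z(x).
\]
First-order optimality gives
\begin{equation}\label{eq:kkt}
\E_P[W_q/Z]\le1\quad\text{for every }q .
\end{equation}
Averaging with the weights $\nu_y$ shows that equality holds at every $q^y$. Hence the law of $X$ given $Y=y$ is $P^y=P\,W_{q^y}/Z$.

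\emph{Calibration.} We claim that $q^y_b$ is positive and equals $P^y_b$, the law of $S_b$ under $P^y$. Freeze the other coordinates of $q^y$. The left side of \eqref{eq:kkt} becomes $\sum_s\gamma(s)q_b(s)^\rho$, with $\gamma(s)>0$ for every $s$. By H\"older's inequality its unique maximizer is $q^y_b\propto\gamma^{1/(1-\rho)}$. Thus $P^y_b=\gamma\cdot(q^y_b)^\rho$ is proportional to $q^y_b$, and therefore equal to it.

\emph{Privacy.} Let $R$ be the maximum of
\[
\log\frac{M(y|x)\,M(y'|x')}{M(y|x')\,M(y'|x)}
\]
over outputs $y,y'$ and neighbors $x,x'$. It is finite by positivity. Since $M(\cdot|x)$ and $M(\cdot|x')$ both sum to one, the mechanism is $R$-DP.

Let $s,s'$ be neighboring values of block $b$, and let $o$ range over the values of the other blocks. By the bound on the log-likelihood, $P(s,o)/P(s',o)$ lies in an interval $[a,ae^{4B}]$ that does not depend on $o$. By calibration, for every $y$,
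\[
\frac{q^y_b(s)}{q^y_b(s')}=\frac{\sum_oP(s,o)M(y|s,o)}{\sum_oP(s',o)M(y|s',o)}\in\big[ae^{-R},\,ae^{4B+R}\big].
\]
The quantity that defines $R$ is $\rho$ times the difference between the logarithms of this ratio at $y$ and at $y'$. Hence $R\le\rho(4B+2R)$, which gives $R\le4B/(\kappa-2)=\epsilon$.

\emph{Accuracy.} Let $Q$ be any law on $\cX^N$, with block marginals $Q_b$. Apply \eqref{eq:kkt} to $q=(Q_1,\dots,Q_K)$, and then Jensen's inequality under $Q$:
\[
0\ge\log\E_{P^y}\prod_b\Big(\frac{Q_b(S_b)}{P^y_b(S_b)}\Big)^\rho
\ge\rho\sum_b\KL(Q_b\|P^y_b)-\KL(Q\|P^y).
\]
That is,
\begin{equation}\label{eq:bl}
\sum_b\KL(Q_b\|P^y_b)\le\kappa\,\KL(Q\|P^y).
\end{equation}

For finite-valued $U$, take $Q$ to be the law of $X$ given $U$ and $Y=y$, and average. This gives
\[
K\big(\mathrm H(U|Y)-\mathrm H(U|S_1)\big)\le\sum_bI(U;S_b|Y)\le\kappa\,I(U;X|Y)\le\kappa\,\mathrm H(U|Y),
\]
which is the second bound.

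For real $U$, let $g=\E[U|X]-\E[U|Y=y]$. Since $U$ and $Y$ are independent given $X$, the function $g$ has mean zero under $P^y$. Take $Q=(1+\eta g)P^y$ in \eqref{eq:bl} and let $\eta\to0$. The second-order terms give $\sum_b\E_{P^y}\big(\E_{P^y}[g|S_b]\big)^2\le\kappa\,\E_{P^y}g^2$. Averaging over $y$,
\[
\sum_b\big(\mmse(U|Y)-\mmse(U|S_b,Y)\big)\le\kappa\,\mmse(U|Y).
\]
Since $\mmse(U|S_b,Y)\le\mmse(U|S_1)$, the first bound follows. For Hilbert-valued $U$, sum over an orthonormal basis.
\end{proof}

With $K=\lceil2\kappa\rceil$, every functional is estimated with at most twice the Bayes risk at sample size $N/K$. Analysts may also draw any number of samples from $\pi(\theta|Y)$ at no further privacy cost.

The threshold $2+4B/\epsilon$ is a finite-sample counterpart of the efficiency $1+4B/\epsilon$ of \OPS{} in regular models. For large $B$ it is optimal within a factor of two. To see this, fix $\eta\in(0,1/2)$, and take $n=1$, $k=\lceil e^{2(1-\eta)B}\rceil$, $\theta$ uniform on $[k]$ and $p(z|\theta)\propto e^{2B\mathbf 1\{z=\theta\}}$ on $[k]$. Let $U$ be the indicator vector of $\theta$. Then $\mmse(U|S_1)\le2ke^{-2B}\to0$ as $B\to\infty$. From any $\epsilon$-DP release, $\theta$ can be guessed with probability at most $e^{\epsilon K}/k$, so $\mmse(U|Y)\ge1-e^{\epsilon K}/k$. This tends to $1$ if $K\le2(1-2\eta)B/\epsilon$.

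\section{Related work}\label{sec:related}

For the first part, the standard amplification tools are subsampling \citep{klnrs11,bbg18} and shuffling \citep{fmt21}. Both are efficient, and both cost a factor exponential in $L$. The amplification theorem of \citet{bun23}, used also by \citet{bpp25}, starts from a constant privacy loss, improves $\delta$, and has a near-quadratic cost in samples.

Our algorithms are instances of sample-and-aggregate \citep{nrs07,smith08} with a new aggregator. The usual aggregators pay for the dimension $D$ of the output. The closest dimension-free ones are the projection mechanism of \citet{ntz13} and the Johnson--Lindenstrauss mechanism of \citet{nik23}. When $n=1$ they already give the rates of Theorems~\ref{thm:core-gauss} and~\ref{thm:core-pure}, respectively, without our logarithms. For larger $n$ they must treat a whole block as one record, so they pay for $nL$ in place of $L$. The table lists the overheads needed to release $c(x)$ with a small constant error, ignoring logarithms.

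\begin{center}
\begin{tabular}{lcc}
\hline
Method & $\epsilon$-DP & $\mu$-GDP\\
\hline
Subsampling & $e^L/\epsilon$ & $e^L/\mu$\\
Adding noise to the average & $D/\epsilon$ & $\sqrt D/\mu$\\
Projection or sketching, one block per record & $nL/\epsilon$ & $\sqrt{nL}/\mu$\\
This paper, and the lower bound & $L/\epsilon$ & $\sqrt L/\mu$\\
\hline
\end{tabular}
\end{center}

\citet{fit26} and \citet{zou26} recently obtained the optimal pure-DP rate for linear queries on a finite domain in the $\ell_\infty$ norm. That norm is outside our scope, while nonlinear estimators and infinite domains are outside theirs. We know of no earlier bound for general estimators that is polynomial in $L$ and only polylogarithmic in $n$ and $D$.

Several ingredients are borrowed. Denoising by a convex program after adding noise is the idea of the projection mechanism. Controlling a denoiser through its divergence goes back to \citet{stein81}. Quadratic anchors of geometrically growing weight appear in private convex optimization \citep{fkt20}, and our use of them was also suggested by stochastic localization \citep{eldan13}. Kernel mean embeddings were released privately by \citet{bts18}. Our contribution is to use the conjugate $\Lambda_x^*$ of a private algorithm as a data-dependent penalty, and to show that the resulting denoising can be iterated.

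For the second part, the privacy of posterior sampling is due to \citet{mir13}, \citet{dim14} and \citet{wfs15}, and \citet{zl26} give a recent treatment through R\'enyi divergences. \citet{foulds16} showed that in exponential families, perturbing sufficient statistics avoids the asymptotic inefficiency of \OPS. \citet{chen26} obtain near Bayes-optimal private estimators in polynomial time for Gaussian means and regression. These results are sharper than ours in their own models.

The variational problem in Theorem~\ref{thm:universal} is a form of the information bottleneck \citep{tpb99}, and \citet{mir13} noted the link between rate--distortion problems and the exponential mechanism. Inequality \eqref{eq:bl} is a form of entropic independence \citep{anari22}. The relation between such inequalities and bottleneck optima appears in \citet{agkn13}, and \citet{eldan20} gives related decompositions of measures. What we add is the self-bounding argument which shows that the optimizer is private.

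\section{Conclusion and future work}

We have shown that a large privacy loss $L$ is worth much more than subsampling suggests. For estimation in metrics of negative type, it can be exchanged for strong privacy at a cost in data that is nearly linear in $L$, or nearly $\sqrt L$ if we accept $\delta>0$. So the privacy that a posterior sample, or any other randomized estimator, has for free is useful even when it is too weak to rely on directly.

Three questions remain. The first is whether the logarithms in Theorems~\ref{thm:amp-pure} and~\ref{thm:amp-gauss} can be removed, as they can in the setting of Theorem~\ref{thm:universal}. The second is whether the same laws hold in every metric. The third is whether one can start from an $(L,\delta)$-DP algorithm, such as a long run of stochastic gradient Langevin dynamics.

\end{document}
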